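# A SHORT PROOF OF THE ONLINE GUARANTEE FOR SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal $x^*\in\mathbb R^N$ is observed as $u=\Phi x^*+n$, where $\Phi$ has the restricted isometry property and $n$ is white Gaussian noise. Some algorithm stops at a $K$-sparse vector $\hat x$ with a small residual. What does that residual certify about $\|\hat x-x^*\|$? Giryes and Cevher answered with an explicit near-oracle bound. We prove it from scratch with one orthogonal projection and one union bound. The same argument gives their excess-error version of the bound, improves both versions, and allows $K$ to depend on the data. Separately, we show that three auxiliary theorems in their paper are false as printed, and we correct their constants.

***Index Terms***— sparse recovery, a posteriori error bounds, restricted isometry property

## 1. INTRODUCTION

Sparse recovery estimates a fixed unknown signal $x^*\in\mathbb R^N$ from

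$$u=\Phi x^*+n. \tag{1}$$

Here $\Phi\in\mathbb R^{M\times N}$, with $M<N$, has unit-norm columns, and $n\sim\mathcal N(0,\sigma^2I)$ unless stated otherwise. The data error of a candidate $x$ is $f(x)=\|u-\Phi x\|^2$, where $\|\cdot\|$ is the Euclidean norm.

A small data error is informative when $\Phi$ keeps sparse vectors apart. We use the restricted isometry property (RIP) in the form

$$\|\Phi v\|^2\ge\mu_{2K}\|v\|^2\quad(v\in\Sigma_{2K}),\qquad \|\Phi v\|^2\le L_K\|v\|^2\quad(v\in\Sigma_K), \tag{2}$$

where $\mu_{2K}>0$ and $\Sigma_K$ consists of the vectors with at most $K$ nonzero entries. The unit columns force $\mu_{2K}\le1\le L_K$, and the nontrivial kernel forces $2K<N$.

The signal need not be sparse. With $x_K$ a best $K$-term approximation of $x$, put

$$\nu_x=\|x-x_K\|+\frac{\|x-x_K\|_1}{\sqrt K},\qquad \Delta_{x,K}=\sqrt{\frac{L_K}{\mu_{2K}}}\,\nu_x+\|x-x_K\|.$$

Fix a confidence parameter $a\ge0$, and write

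$$t=(1+a)\log N,\qquad p=\big(N^a\sqrt{\pi t}\big)^{-1}.$$

The main result of Giryes and Cevher [1, Eq. (3)] states that, with probability exceeding $1-p$, a $K$-sparse output with $f(\hat x)\le\tilde\epsilon^{\,2}$ obeys

$$\|\hat x-x^*\|\le\frac{\tilde\epsilon+\Delta_{x^*,K}}{\sqrt{\mu_{2K}}}+4\sigma\sqrt{\frac{Kt}{\mu_{2K}}}. \tag{3}$$

Its excess-error version [1, Thm. 5] assumes instead that $f(\hat x)-f(x^*)\le\epsilon^2$. It concludes, with the same probability, that

$$\|\hat x-x^*\|\le\frac{\epsilon}{\sqrt{\mu_{2K}}}+\Delta_{x^*,K}+\frac{4\sigma\sqrt{Kt}}{\mu_{2K}}. \tag{4}$$

We prove one inequality that contains both. If $\hat x$ is supported on $S$, then $\Phi(\hat x-x^*)$ lies in the span of the columns indexed by $S$ and the single vector $\Phi x^*$. This space has dimension at most $K+1$, however dense $x^*$ is. Noise orthogonal to it cancels from $f(\hat x)-f(x^*)$, and noise inside it is small.

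Section 2 reviews earlier arguments and bounds the projected noise. Section 3 states the guarantees and derives (3) and (4), using a deterministic step proved in the first part of Appendix A. Section 4, which the proof does not use, gives the counterexamples. Section 5 concludes.

## 2. PRELIMINARIES

The only earlier argument for (3) and (4) that we know is the one in [1]. It splits both vectors into heads and tails, expands the data error, estimates the tail and noise terms, and solves a quadratic inequality for the error. It imports a tail estimate from Needell and Tropp [2] and a noise-correlation bound from Candès and Tao [3].

That argument has two gaps. Its display (8) uses $\|A+B\|^2\ge\|A\|^2-\|B\|^2$, which fails for $B=-A/2\ne0$. It also ends with $1/\mu_{2K}$ in the noise term, whereas (3) has the smaller factor $1/\sqrt{\mu_{2K}}$. Our proof removes the noise before splitting anything, so products of noise, head and tail terms never arise.

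The tools are classical. Projecting noise onto each candidate model is standard in Gaussian model selection [4]. For sparse least squares, see Raskutti, Wainwright and Yu [5], Rigollet and Hütter [6, Thm. 2.6], and Bach [7]. These are the closest arguments to ours. Their $\ell_0$ analyses treat exact minimizers and exactly sparse signals through spans of $2K$ columns, and do not state (3) or (4). Adjoining the true mean to each model space is a device used in Giraud's treatment of model selection [8, Ch. 2]. The block estimate in Appendix A is [2, Prop. 3.5], which we reprove. Our contribution is to combine these tools so that the stated constants follow for every $N$, without nets or concentration theorems.

For $S\subset\{1,\dots,N\}$, let $P_S$ be the orthogonal projection onto

$$V_S=\operatorname{span}\big(\{\Phi x^*\}\cup\{\Phi_j:j\in S\}\big),$$

where $\Phi_j$ is the $j$th column. Set

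$$c_N=\sum_{1\le K<N/2}\frac{2^{K-1}}{K!}<\frac{e^2-1}{2}<3.2.$$

**Lemma 1.** *With probability at least $1-c_NN^{-1-2a}$, every $S$ with $1\le|S|<N/2$ satisfies $\|P_Sn\|\le2\sigma\sqrt{|S|\,t}$.*

*Proof.* If $|S|=K$, then $\|P_Sn\|^2/\sigma^2$ is chi-square with at most $K+1$ degrees of freedom. We claim that

$$\mathbf P(\chi^2_{K+1}>4Kt)\le2^{K-1}e^{-(K+1)t}.$$

The identity $\mathbf P(\chi_2^2>s)=\min(1,e^{-s/2})$ settles $K=1$. It also gives $\mathbf P(\chi^2_2>s)\le e^{-3s/8}$ for all real $s$. For $K\ge2$, conditioning on all but two Gaussian coordinates therefore yields

$$\mathbf P(\chi^2_{K+1}>4Kt)\le e^{-3Kt/2}\,\mathbf E\,e^{3\chi^2_{K-1}/8}=2^{K-1}e^{-3Kt/2}.$$

This proves the claim, since $3K/2\ge K+1$. Now sum over the at most $N^K/K!$ sets of each size $K$, using $N^Ke^{-(K+1)t}\le N^{-1-2a}$. $\square$

## 3. ONLINE GUARANTEES

We begin with arbitrary noise. Throughout, $\epsilon\ge0$.

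**Theorem 2.** *Assume (2), and let $n$ be any vector. If $\hat x$ is supported on a set $S$ of size $K$ and $f(\hat x)-f(x^*)\le\epsilon^2$, then*

$$\|\hat x-x^*\|\le\frac{\epsilon+2\|P_Sn\|}{\sqrt{\mu_{2K}}}+\Delta_{x^*,K}.$$

The proof is in Appendix A. Substituting Lemma 1 gives the Gaussian guarantee.

**Theorem 3.** *Let $n\sim\mathcal N(0,\sigma^2I)$. With probability at least $1-c_NN^{-1-2a}$, the following holds simultaneously for all $K$ satisfying (2), all $\epsilon\ge0$, and all $\hat x\in\Sigma_K$ with $f(\hat x)-f(x^*)\le\epsilon^2$:*

$$\|\hat x-x^*\|\le\frac{\epsilon+4\sigma\sqrt{(1+a)K\log N}}{\sqrt{\mu_{2K}}}+\Delta_{x^*,K}. \tag{5}$$

Since $\mu_{2K}\le1$, inequality (5) implies (4). It also implies (3), because $f(x^*)\ge0$ lets us take $\epsilon=\tilde\epsilon$. Both the sparsity and the tolerance may be chosen after the algorithm has run.

It remains to compare the probabilities. The inequality $c_NN^{-1-2a}<p$ is equivalent to $c_N<e^t/\sqrt{\pi t}$. The right side increases for $t\ge1/2$, and $t\ge\log N$, so four evaluations cover all cases:

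| $N$ | 3, 4 | 5, 6 | 7, 8 | $\ge9$ |
|---|---|---|---|---|
| $c_N$ is at most | 1 | 2 | 8/3 | 3.2 |
| $e^t/\sqrt{\pi t}$ exceeds | 1.6 | 2.2 | 2.8 | 3.4 |

Thus (3) and (4) hold at full strength.

The other three theorems of [1] concern adversarial noise or outputs that need not be sparse. Section 4 shows that they fail as printed. They become true when their approximation term is enlarged.

**Proposition 4.** *Assume (2), and let $\hat x\in\mathbb R^N$ satisfy $f(\hat x)-f(x^*)\le\epsilon^2$. Put $\Delta=\Delta_{x^*,K}+\Delta_{\hat x,K}$, and let $\Phi_J$ consist of the columns indexed by $J=\operatorname{supp}(\hat x-x^*)$.*

*(i) For any noise,*
$$\|\hat x-x^*\|\le\frac{\epsilon}{\sqrt{\mu_{2K}}}+2\Delta+\frac{2\|\Phi_J^Tn\|}{\mu_{2K}}.$$

*(ii) For Gaussian noise, with probability exceeding $1-p$,*
$$\|\hat x-x^*\|\le\frac{\epsilon}{\sqrt{\mu_{2K}}}+3\Delta+\frac{4\sigma\sqrt{Kt}}{\mu_{2K}}.$$

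The statements [1, Thms. 2 and 3] are (i) with $\Delta$ in place of $2\Delta$, the latter for $K$-sparse $\hat x$. The statement [1, Thm. 4] is (ii) with $\Delta$ in place of $3\Delta$.

## 4. EXAMPLES

One family of matrices refutes all three statements. Its isometry constants are far from 1, which the hypotheses of [1] allow.

**The matrix.** Let $K\ge2$, $m=2K^8$ and $N=2K+m$. Write $x=(y,z)\in\mathbb R^{2K}\times\mathbb R^m$. Let $\bar y$ be the mean entry of $y$, let $y^\circ=y-\bar y\mathbf 1$, and define $z^\circ$ likewise. Set

$$\Phi(y,z)=\Big(\bar y+\gamma\sum_jz_j,\ \ \sqrt{1+\tfrac1{2K}}\;y^\circ,\ \ \frac{z^\circ}{\sqrt K}\Big),\qquad\gamma=\sqrt{1-\tfrac1K+\tfrac1{Km}}.$$

The target space $\mathbb R\times\mathbf 1^\perp\times\mathbf 1^\perp$ has dimension $M=N-1$. The columns have unit norm, and every nonzero kernel vector has full support.

Distinct columns have inner product $-1/(2K)$, $\gamma/(2K)$ or $1-1/K$. By Gershgorin's theorem, we may take $L=L_K=K-1+1/K$.

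We may also take $\mu=\mu_{2K}=1/(2K)$. For $z=0$, this follows from $\|y\|^2=2K\bar y^2+\|y^\circ\|^2$. If $(y,z)\in\Sigma_{2K}$ and $z\neq0$, then $y$ has a zero entry. Cauchy–Schwarz then gives $\|y^\circ\|^2\ge\|y\|^2/(2K)$ and $\|z^\circ\|^2\ge(1-2K/m)\|z\|^2\ge\|z\|^2/2$, which suffice.

Group the $m$ tail coordinates into pairs. Let $b$ equal $K^{-8}$ on one coordinate of each pair and zero on the other. Then $\|b\|_1=1$, $\|b\|=K^{-4}$, and $b^\circ$ has entries $\pm K^{-8}/2$. For $c>\ell K^{-8}>0$, consider

$$h=\hat x-x^*=(c\mathbf 1,-\ell b).$$

Assign the first $K$ entries of $h$ to $-x^*$, the next $K$ to $\hat x$, and the tail to either one. The vector without the tail is $K$-sparse. In both cases, as $K\to\infty$,

$$
\begin{aligned}
\mu\|h\|^2&=c^2+\tfrac12\ell^2K^{-9},\qquad \|\Phi h\|^2=(c-\gamma\ell)^2+\tfrac12\ell^2K^{-9},\\
\sqrt\mu\,\Delta&=\ell\Big(\sqrt{L/K}+(\sqrt L+\sqrt\mu)K^{-4}\Big)=\ell\Big(\gamma+\tfrac12K^{-2}+O(K^{-3})\Big).
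\end{aligned}\tag{6}
$$

**Adversarial noise example.** Fix $\ell=1$ and $c>1$. The support $J$ of $h$ omits some coordinates, so $\Phi_J$ is injective. We can therefore choose $n$ with

$$\Phi_J^Tn=\frac{\|\Phi h\|^2}{2\|h\|^2}\,h_J.$$

Then $f(\hat x)-f(x^*)=\|\Phi h\|^2-2\langle n,\Phi h\rangle=0$. Part (i) with $C\Delta$ in place of $2\Delta$ would give

$$\sqrt\mu\,\|h\|\le C\sqrt\mu\,\Delta+\frac{\|\Phi h\|^2}{\sqrt\mu\,\|h\|}.$$

By (6), the limit as $K\to\infty$ is $c\le C+(c-1)^2/c$, that is, $C\ge2-1/c$. Hence [1, Thms. 2 and 3] fail. Since $c$ is arbitrary, the factor 2 in (i) is optimal.

**Gaussian noise example.** Fix $a$, and take $\sigma=1$, $\ell=K^{7/2}$ and $c=\gamma\ell+K^{3/2}$. Assign the tail to $\hat x$, so that $x^*$ is deterministic and $K$-sparse.

The last block of $u$ is then pure noise. Write it as $g^\circ$ with $g\sim\mathcal N(0,I_m)$. In each pair $\{i,i'\}$, let the algorithm place the nonzero entry of $b$ where this block is smaller. With $n_0$ the first noise coordinate,

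$$\frac{f(\hat x)-f(x^*)}{K^3}=1+\frac1{2K^5}-\frac{2n_0}{K^{3/2}}-\frac1{K^8}\sum_{\{i,i'\}}|g_i-g_{i'}|.$$

By the law of large numbers, this tends in probability to $1-2/\sqrt\pi<0$. So $\epsilon=0$ is admissible with probability tending to one. By (6), the bound of [1, Thm. 4] would then give

$$\gamma\ell+K^{3/2}\le\sqrt\mu\,\|h\|\le\gamma\ell+\tfrac12K^{3/2}+O(K^{1/2})+4K\sqrt{2t}.$$

This is false for large $K$, because $t=O(\log K)$.

## 5. CONCLUSIONS

The online guarantee of Giryes and Cevher holds because, on each support, the excess data error involves only $K+1$ directions of the noise. Projecting onto them first reduces the proof to Pythagoras' theorem, a union bound and the usual RIP estimate. The resulting bound (5) contains both (3) and (4). The original route through adversarial noise correlations, by contrast, must lose a factor 2 in the approximation term.

## A. PROOFS OF THEOREM 2 AND PROPOSITION 4

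**Proof of Theorem 2.** Let $h=\hat x-x^*$. We have $f(\hat x)=\|n-\Phi h\|^2$, $f(x^*)=\|n\|^2$ and $\Phi h\in V_S$. By Pythagoras' theorem,

$$\|P_Sn-\Phi h\|^2-\|P_Sn\|^2=f(\hat x)-f(x^*)\le\epsilon^2.$$

The triangle inequality now gives $\|\Phi h\|\le\epsilon+2\|P_Sn\|$.

Split $w=x^*-x_K^*$ into blocks $w_1,w_2,\dots$ of $K$ entries in order of decreasing magnitude, the last possibly shorter. Each entry of $w_{j+1}$ has magnitude at most $\|w_j\|_1/K$, so

$$\|\Phi w\|\le\sqrt{L_K}\sum_j\|w_j\|\le\sqrt{L_K}\Big(\|w\|+\frac{\|w\|_1}{\sqrt K}\Big)=\sqrt{L_K}\,\nu_{x^*}. \tag{7}$$

Since $h+w=\hat x-x_K^*$ is $2K$-sparse,

$$\|h\|\le\frac{\|\Phi h\|+\|\Phi w\|}{\sqrt{\mu_{2K}}}+\|w\|\le\frac{\epsilon+2\|P_Sn\|}{\sqrt{\mu_{2K}}}+\Delta_{x^*,K}.\qquad\square$$

**Proof of Proposition 4** (not needed for (3)–(5)). Write $h=\hat x-x^*$, $v=\hat x_K-x_K^*$, $\mu=\mu_{2K}$ and $q=\|\Phi h\|/\sqrt\mu$. Then $\Delta=\kappa\nu+r$, where

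$$\kappa=\sqrt{L_K/\mu}\ge1,\qquad\nu=\nu_{x^*}+\nu_{\hat x},\qquad r=\|x^*-x_K^*\|+\|\hat x-\hat x_K\|.$$

Applying (7) to both tails and expanding $f$ gives

$$\|v\|\le q+\kappa\nu,\qquad\|h\|\le\|v\|+r,\qquad\mu q^2\le\epsilon^2+2\langle\Phi^Tn,h\rangle.$$

Suppose that $H,D,B\ge0$ satisfy $H\le q+D$ and $q^2\le\epsilon^2/\mu+2BH$. Then

$$H\le\epsilon/\sqrt\mu+2B+2D. \tag{8}$$

This is clear if $H\le D$. Otherwise $H^2-2DH\le(H-D)^2\le q^2$, so $H(H-2B-2D)\le\epsilon^2/\mu$, and (8) follows.

For (i), apply (8) with $H=\|h\|$, $D=\Delta$ and $B=\|\Phi_J^Tn\|/\mu$.

For (ii), a standard normal $g$ satisfies $\mathbf P(|g|>\sqrt{2t})<e^{-t}/\sqrt{\pi t}$. As in [3], a union bound gives $\|\Phi^Tn\|_\infty\le\sigma\sqrt{2t}$ with probability exceeding $1-p$. Since $\|h\|_1\le\sqrt{2K}(\|v\|+\nu)$, on this event (8) applies with $H=\|v\|+\nu$, $D=(\kappa+1)\nu$ and $B=2\sigma\sqrt{Kt}/\mu$. Therefore

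$$\|h\|\le H-\nu+r\le\frac{\epsilon}{\sqrt\mu}+2B+(2\kappa+1)\nu+r\le\frac{\epsilon}{\sqrt\mu}+2B+3\Delta.\qquad\square$$

## B. REFERENCES

[1] R. Giryes and V. Cevher, "Online performance guarantees for sparse recovery," in *Proc. IEEE ICASSP*, 2011.

[2] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, no. 3, pp. 301–321, 2009.

[3] E. J. Candès and T. Tao, "The Dantzig selector: Statistical estimation when $p$ is much larger than $n$," *Ann. Statist.*, vol. 35, pp. 2313–2351, 2007.

[4] L. Birgé and P. Massart, "Gaussian model selection," *J. Eur. Math. Soc.*, vol. 3, pp. 203–268, 2001.

[5] G. Raskutti, M. J. Wainwright, and B. Yu, "Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls," arXiv:0910.2042, 2009.

[6] P. Rigollet and J.-C. Hütter, *High-Dimensional Statistics*, arXiv:2310.19244, 2023.

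[7] F. Bach, "Learning theory from first principles, Lecture 7: Sparse methods," lecture notes, 2020.

[8] C. Giraud, *Introduction to High-Dimensional Statistics*, 2nd ed., CRC Press, 2021.
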